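\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\heading}[1]{\bigskip{\noindent\large\bf #1}\medskip}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eff}{{\rm eff}}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}

\title{Metric Entropy and the Limits of Adaptive Estimation in Single-index
Regressions with Normal Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the linearity condition, and with finite Fisher information, the index of
a single-index regression can be estimated as efficiently as if the conditional
density were known. We determine how far this extends when the predictors are
normal and the information $J(\delta)$ at resolution $\delta$ diverges slowly,
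in the sense that $J(\delta^{1+o(1)})\sim J(\delta)$. A known density gives
information $J(n^{-1/2})$ per observation. If the density is known only to lie
in a class with Hellinger entropy at most $r^{-d+o(1)}$ at radius $r$, a
one-step estimate attains $J(n^{-1/(2+d)})$, and for every $d$ there are classes
on which no estimate does better. With no restriction on the class, adaptation
fails however slowly $J$ diverges. For a link of H\"older smoothness $s\ge1$ and
Epanechnikov errors, the best efficiency that can be guaranteed is exactly
$2s/(2s+1)$.
\end{abstract}

\section{Introduction}

\subsection{Single-index Regressions}
Let $Y$ be a real response and let $X\in\real^p$ be a vector of predictors. In a
single-index regression the conditional density of $Y$ given $X=x$ has the form
\begin{equation}\label{eq:model}
\eta(y|\beta\T x),\qquad \|\beta\|=1,
\end{equation}
where $\eta$ is unknown. The aim is to estimate the line spanned by $\beta$ from
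$n$ independent observations. An estimate is called adaptive if it is
asymptotically as accurate as the best estimate that uses $\eta$ (Bickel, 1982).

The linearity condition of Li and Duan (1989) asks that $\E(X|\beta\T X)$ be
linear in $\beta\T X$. Shao, Cook and Weisberg (2010) showed that it makes
adaptive estimation possible, and suggested that it acts as a replacement for
knowledge of $\eta$. Their theorem assumes finite Fisher information and an
$L^2$-consistent estimate of the score $l_\eta(t,y)=\partial_t\log\eta(y|t)$.
Efficient estimates that do not need linearity were given by Delecroix, H\"ardle
and Hristache (2003) and Ma and Zhu (2013). Xu, Jia, Chen and Chen (2026)
computed the cost of finite bandwidths for normal predictors. All of this work
concerns finite information.

\subsection{Infinite Fisher Information}
Finite information excludes some simple regressions. Suppose that
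$Y=g(\beta\T X)+\epsilon$, where $g$ is smooth and $\epsilon$ has the
Epanechnikov density $\frac34(1-x^2)_+$. The information integral then diverges
logarithmically at the ends of the support. In location problems of this kind
the limit law is still normal, and the norming is $\sqrt{n\log n}$ (Woodroofe,
1972; Ibragimov and Has'minskii, 1981). Relative efficiency therefore keeps its
usual meaning, and one can ask whether linearity still replaces knowledge of
$\eta$.

We show that it does so only in part, and we find the exact loss. We work with
normal predictors, for which linearity holds in every direction, and with
densities whose information diverges slowly. An estimate of $\eta$ with
Hellinger error $r\ge n^{-1/2}$ then yields the information that $\eta$ carries
at resolution $r$, and in general no more can be had. When the information is
finite, every sequence $r\to0$ yields all of it. When it diverges
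logarithmically, an error $r=n^{-a}$ yields efficiency $2a$. In the example
above, the efficiency over links of smoothness $s\ge1$ is exactly $2s/(2s+1)$.

\subsection{Adaptive Estimation in Nonregular Problems}
The closest earlier work is on location. Stone (1975) built an adaptive estimate
from the score of a density smoothed by a normal kernel. Gupta, Lee, Price and
Valiant (2022) added normal noise to the observations and obtained error bounds
in terms of the information of the smoothed density. Gupta, Lee and Price (2023)
extended these bounds to an unknown symmetric density. We take the device of
adding noise from this work, and find how much noise is needed.

Kao, Xu and Zhang (2024) and Compton and Valiant (2025) attain known-density
rates faster than $\sqrt n$, up to logarithmic factors, for certain families of
densities. Compton and Valiant also show that a polynomial loss can be
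unavoidable, and Compton and Schramm (2026) study related questions in linear
regression. Comparisons up to logarithmic factors do not decide our question,
because here the entire gain over $\sqrt n$ is logarithmic.

Our lower bounds use the van Trees inequality (Gill and Levit, 1995). As in
Ritov and Bickel (1990), the prior has perturbations at all scales and does not
depend on $n$. The bounds therefore hold at a fixed density, which is the
setting of the theorem of Shao, Cook and Weisberg.

\section{Main Results}
Throughout, $p\ge2$ is fixed, $X\sim N(0,I_p)$, and $Y$ is not independent of
$X$. Estimates may be randomized. We write $P_{\eta,\beta}$ for the law of
$(X,Y)$, $\phi$ for the standard normal density, and $Q_b=I_p-bb\T$. The
Hellinger distance is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and
$H(\eta,\eta')$ denotes the distance between $\phi(t)\eta(y|t)$ and
$\phi(t)\eta'(y|t)$.

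For unit vectors with $\|\beta-b\|=\delta\le1$, define the {\em information at
resolution} $\delta$ by
\[
J_\eta(\delta)=4H^2(P_{\eta,\beta},P_{\eta,b})/\delta^2 .
\]
Expand $\sqrt{\eta(y|t)}$ in orthonormal Hermite polynomials of $t$, and let
$w_k$ be the squared $L^2(dy)$ norm of the $k$th coefficient. With
$c=\beta\T b=1-\delta^2/2$, the squared distance above is $2\sum_kw_k(1-c^k)$.
Hence
\begin{equation}\label{eq:hermite}
J_\eta(\delta)=4\sum_{k\ge1}w_k(1+c+\cdots+c^{k-1}).
\end{equation}
Thus $J_\eta$ is positive, and as $\delta\downarrow0$ it increases to the Fisher
information $4\sum_k kw_k$, which may be infinite.

Call a positive nonincreasing function $\ell$ on $(0,1]$ {\em steady} if
$\ell(\delta_n')/\ell(\delta_n)\to1$ whenever $\delta_n\to0$ and
$\log\delta_n'/\log\delta_n\to1$. This holds if $\ell$ is bounded, or is
asymptotic to a multiple of $\log\log(1/\delta)$ or of $\log^\gamma(1/\delta)$.

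We measure an estimate against a norming sequence $N_n\to\infty$ by
\begin{equation}\label{eq:risk}
R_{\eta,\beta}(\hat\beta,N)=\frac1{p-1}\lim_{\tau\to\infty}\limsup_{n\to\infty}
\E_{\eta,\beta}\min\{N_n\sin^2\angle(\hat\beta_n,\beta),\tau\}.
\end{equation}
If $\sqrt{N_n}(\hat\beta_n-\beta)\Rightarrow N(0,Q_\beta)$, then $R=1$. In such
limits the sign of $\hat\beta_n$ is chosen so that $\hat\beta_n\T\beta\ge0$.

The first lemma shows the role of linearity when $\eta$ is unknown.

\begin{lemma}\label{lem:mix}
Let $\eta$ have a prior $\Pi$. Assume that for each $y$ the functions
$\eta(y|\cdot)$ are uniformly bounded and uniformly Lipschitz. Let $f_{n,\beta}$
be the density of $\int P_{\eta,\beta}^n\,d\Pi(\eta)$, and put $T_i=\beta\T X_i$
and $D=(T_i,Y_i)_{i\le n}$. Then, with $\nabla$ the gradient in $\beta$ on the
sphere,
\[
\E\|\nabla\log f_{n,\beta}\|^2=(p-1)\,n\,\E\big[\E\{l_\eta(T_1,Y_1)|D\}^2\big].
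\]
\end{lemma}

\begin{proof}
The density $f_{n,\beta}$ is Lipschitz in $\beta$, and $\partial_t\eta=0$ almost
everywhere on $\{\eta=0\}$. Differentiation under the integral gives
\[
\nabla\log f_{n,\beta}=\sum_{i=1}^nQ_\beta X_i\,\E\{l_\eta(T_i,Y_i)|D\}.
\]
Given $D$, the vectors $Q_\beta X_i$ are independent. They have mean zero by
linearity, so the cross terms vanish, and each has mean squared length $p-1$.
\end{proof}

The information in the sample thus comes from the part of the score that can be
learned from it. We next show how much can be learned.

Let $r_n\to0$ with $r_n\ge n^{-1/2}$, and put
\[
L=\log(1/r_n),\qquad h=r_nL^2,\qquad \rho=\sqrt{1-h^2},\qquad m=\lceil n/L\rceil .
\]
From the first $m$ observations compute a unit vector $b$ and a conditional
density $\hat\eta$. The latter estimates $\eta^b$, the conditional density of
$Y$ given $b\T X$ for a new observation. Let $[v]_L$ be $v$ clipped to $[-L,L]$,
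and set
\begin{equation}\label{eq:lhat}
\hat l(t,y)=\frac\rho h\,
\frac{\int[v]_L\,\hat\eta(y|\rho t+hv)\phi(v)\,dv}
{\int\hat\eta(y|\rho t+hv)\phi(v)\,dv},
\end{equation}
with $\hat l=0$ where the ratio is undefined. For $i>m$, generate independent
$\xi_i\sim N(0,I_p)$, and put $\tilde X_i=\rho X_i+h\xi_i$ and
$\hat l_i=\hat l(b\T\tilde X_i,Y_i)$. Let $\hat\beta_n$ be the unit vector along
\begin{equation}\label{eq:onestep}
b+S_n^{-1}\sum_{i>m}Q_b\tilde X_i\hat l_i,\qquad S_n=\sum_{i>m}\hat l_i^2 ,
\end{equation}
with $\hat\beta_n=b$ if $S_n=0$. This is a version of the one-step estimate of
Shao, Cook and Weisberg (2010), applied to perturbed predictors. The results
below are proved in the Appendix.

\begin{theorem}\label{thm:upper}
Assume that
\begin{equation}\label{eq:cond}
\sin\angle(b,\beta)=O_p(m^{-1/2}),\qquad H(\hat\eta,\eta^b)=O_p(r_n).
\end{equation}
Then $S_n^{1/2}(\hat\beta_n-\beta)\Rightarrow N(0,Q_\beta)$. If $J_\eta$ is
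steady, then also $S_n/\{nJ_\eta(r_n)\}\to1$ in probability, so that
\[
\sqrt{nJ_\eta(r_n)}\,(\hat\beta_n-\beta)\Rightarrow N(0,Q_\beta).
\]
\end{theorem}

The density $\eta$ need not be bounded, positive or differentiable. A vector $b$
satisfying (\ref{eq:cond}) for every $\eta$ is constructed in the Appendix. The
attainable $r_n$ depends on the class $\F$ in which $\eta$ is known to lie. Let
$\mathcal N(r)$ be the size of a smallest $r$-net of $\F$ for $H$. We say that
$\F$ has {\em entropy exponent at most} $d$ if $\log\mathcal N(r)=O(r^{-d'})$ as
$r\to0$ for every $d'>d$.

\begin{corollary}\label{cor:entropy}
Let $\F$ have entropy exponent at most $d$, where $0\le d<\infty$. There is an
estimate, depending only on $\F$ and $d$, such that
\[
\sqrt{nJ_\eta(n^{-1/(2+d)})}\,(\hat\beta_n-\beta)\Rightarrow N(0,Q_\beta)
\]
for every $\beta$ and every $\eta\in\F$ with $J_\eta$ steady.
\end{corollary}

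Taking $\F=\{\eta\}$ and $d=0$ shows that a known density gives information
$J_\eta(n^{-1/2})$ per observation. This is the most it can give.

\begin{theorem}\label{thm:known}
Let $J_\eta$ be steady and let $N_n=nJ_\eta(n^{-1/2})$. For every estimate, even
one that uses $\eta$, there is a $\beta$ with $R_{\eta,\beta}(\hat\beta,N)\ge1$.
\end{theorem}

For a class whose members all have steady $J_\eta$, we therefore define the
efficiency by
\[
\frac1{\eff(\F)}=\inf_{\hat\beta}\ \sup_{\eta\in\F,\ \|\beta\|=1}
R_{\eta,\beta}\big(\hat\beta,\,nJ_\eta(n^{-1/2})\big).
\]
Then $\eff(\F)\le1$, and no estimate is adaptive on $\F$ if $\eff(\F)<1$. The
supremum is taken after the limit in $n$, so no uniformity is asked of the
estimate.

If $J_\eta\sim c_\eta\ell$ for all $\eta\in\F$, with constants $c_\eta>0$ and a
steady $\ell$, then Corollary~\ref{cor:entropy} gives
\begin{equation}\label{eq:eff}
\eff(\F)\ \ge\ e_d(\ell):=\liminf_{n\to\infty}
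\frac{\ell(n^{-1/(2+d)})}{\ell(n^{-1/2})}.
\end{equation}
The next theorem shows that this bound cannot be improved.

\begin{theorem}\label{thm:lower}
Let $\ell$ be steady and unbounded. Let $\F_\ell$ be the class of all
conditional densities on $[0,1]$ that take values in $[1/2,3/2]$ and satisfy
$J_\eta\sim\ell$.
\begin{enumerate}
\item[(a)] For every $0\le d<\infty$ there is a class $\F\subset\F_\ell$ with
entropy exponent at most $d$ and $\eff(\F)=e_d(\ell)$.
\item[(b)] For every positive sequence $c_n\to\infty$ and every estimate, there
are $\eta\in\F_\ell$ and $\beta$ with $R_{\eta,\beta}(\hat\beta,nc_n)\ge1$. In
particular, $\eff(\F_\ell)=0$.
\end{enumerate}
\end{theorem}

For $\ell(\delta)\sim\log^\gamma(1/\delta)$ the sharp bound is
\[
e_d(\ell)=\Big(\frac2{2+d}\Big)^\gamma .
\]
In general there are three cases. If $d=0$, adaptation is possible for every
steady $\ell$. If $0<d<\infty$, it is possible on all classes of the kind in
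(\ref{eq:eff}) if and only if $\ell(\delta^2)/\ell(\delta)\to1$. This allows
$\log\log(1/\delta)$ and excludes every positive power of $\log(1/\delta)$. If
the class is unrestricted, as in (\ref{eq:model}), adaptation fails for every
unbounded steady $\ell$, and no given rate faster than $\sqrt n$ can be
guaranteed.

The bound (\ref{eq:eff}) is also exact for the usual regression model with a
smooth link. Let $q$ be a density that is positive on $(-1,1)$, zero elsewhere,
and continuously differentiable on $[-1,1]$, with $q'(\pm1)\ne0$. Put
$\kappa=|q'(-1)|+|q'(1)|$. For $s\ge1$ and $K>0$, let $\mathcal G_s$ be the set
of nonconstant functions on $\real$ whose derivatives of orders
$0,\ldots,\lceil s\rceil-1$ are bounded by $K$, the last of them being H\"older
with exponent $s+1-\lceil s\rceil$ and constant $K$.

\begin{theorem}\label{thm:link}
Let $Y=g(\beta\T X)+\epsilon$, where $\epsilon$ is independent of $X$ and has
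the known density $q$. Let $\F_s=\{q(y-g(t)):g\in\mathcal G_s\}$, with $s\ge1$.
Then $J_\eta(\delta)\sim\kappa\,\E\{g'(\beta\T X)^2\}\log(1/\delta)$ for each
member, and
\[
\eff(\F_s)=\frac{2s}{2s+1}.
\]
The estimate of Corollary~\ref{cor:entropy} with $d=1/s$ has this efficiency at
every $g\in\mathcal G_s$ and every $\beta$.
\end{theorem}

Over Lipschitz links, for example, not knowing the link costs one third of the
sample. For $s=2$ it costs one fifth.

\section{Discussion}
Linearity makes the estimating equation unbiased whatever score is used. The
variance still depends on how well the score has been learned. Finite
information hides this dependence, since consistency is then enough. Slowly
diverging information exposes it, and the exponent of the nonparametric rate
appears as the efficiency of the parametric estimate.

The negative results hold with normal predictors, so they limit any extension of
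the theorem of Shao, Cook and Weisberg (2010) that assumes only linearity of the
design. The matching upper bounds use normality, and we have not proved them for
other elliptical designs. The bound (\ref{eq:eff}) is the exact worst case for a
given entropy exponent, and a particular class may do better. The density
estimate behind Corollary~\ref{cor:entropy} searches a net and is not meant for
computation. Our efficiency results do not cover densities for which
$J_\eta(\delta)$ grows like a power of $1/\delta$.

\newpage
\heading{Appendix}

We write $C$ for constants that may change from line to line, and $\|\cdot\|_2$
for the $L^2$ norm. If $\ell$ is steady, there is a $c>1$ such that
$\ell(\delta^c)\le2\ell(\delta)$ for all small $\delta$, since otherwise
exponents $c_n\downarrow1$ would contradict the definition. Iteration gives
$\ell(\delta)=O(\log^A(1/\delta))$ for some $A$. Put
\[
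\omega(\delta)=\exp\sqrt{\log(1/\delta)} .
\]
This factor dominates every power of $\log(1/\delta)$, while
$\ell(\delta\,\omega(\delta)^{\pm1})\sim\ell(\delta)$.

For $0<h<1$ and $\rho=\sqrt{1-h^2}$, let
$\eta_h(y|t)=\int\eta(y|\rho t+hv)\phi(v)\,dv$. For almost every $y$ this is
smooth in $t$, and is either positive or identically zero. Its score and Fisher
information are
\begin{equation}\label{eq:score}
l_h(t,y)=\frac\rho h\,\frac{\int v\,\eta(y|\rho t+hv)\phi(v)\,dv}{\eta_h(y|t)},
\qquad I(h)=\iint l_h^2\,\eta_h\,\phi\,dy\,dt\le h^{-2}.
\end{equation}
If $b\T\beta=\rho$, then $Y$ given $b\T X$ has density $\eta_h$ under
$P_{\eta,\beta}$ and density $\eta$ under $P_{\eta,b}$. Also
$h^2\le\|b-\beta\|^2\le2h^2$. Therefore, for $h\le1/2$,
\begin{equation}\label{eq:bias}
H(\eta,\eta_h)\le H(P_{\eta,\beta},P_{\eta,b})\le h\sqrt{J_\eta(h)} .
\end{equation}
By (\ref{eq:hermite}) and dominated convergence, this bound tends to zero with
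$h$ for every $\eta$.

\begin{lemma}\label{lem:gauss}
Let $(X,Y)\sim P_{\eta,\beta}$ and $\tilde X=\rho X+h\xi$, where
$\xi\sim N(0,I_p)$ is independent of $(X,Y)$. Write
$\beta=b\cos\theta+e\sin\theta$, with $b,e$ orthonormal and $0\le\theta<\pi/2$.
Put
\[
U=b\T\tilde X,\qquad Z=Q_b\tilde X,\qquad
\bar h=(h^2+\rho^2\sin^2\theta)^{1/2},\qquad \lambda=\rho\sin\theta/\bar h .
\]
Then $Y$ given $U$ has density $\eta_{\bar h}$, and $Z=\lambda We+Z^\circ$,
where $W\sim N(0,1)$ and $Z^\circ\sim N(0,Q_b-\lambda^2ee\T)$ is independent of
$(U,W,Y)$. If $f=f(U,Y)$ satisfies $|f|\le L/h$ with $L\ge\log(1/h)$, then
\begin{equation}\label{eq:slope}
\lambda\E(Wf)=\tan\theta\,\E(fl_{\bar h}),\qquad
\|Wf\|_2\le L\|f\|_2+o(1),
\end{equation}
where the last term tends to zero uniformly as $h\to0$.
\end{lemma}

\begin{proof}
Let $W=(\beta\T X-\rho\cos\theta\,U)/\bar h$. Since
$1-\bar h^2=\rho^2\cos^2\theta$, the variables $U$ and $W$ are independent and
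standard normal. It follows that $Y$ given $U$ has density $\eta_{\bar h}$, and
by (\ref{eq:score}),
\begin{equation}\label{eq:post}
l_{\bar h}(U,Y)=(\rho\cos\theta/\bar h)\,\E(W|U,Y).
\end{equation}
This gives the identity in (\ref{eq:slope}). Next, ${\rm cov}(Z,U)=0$ and
${\rm cov}(Z,W)=\lambda e$, so $Z^\circ=Z-\lambda We$ is independent of $(U,W)$.
The law of $Y$ given $(X,\xi)$ depends only on $(U,W)$, so $Z^\circ$ is
independent of $(U,W,Y)$. Finally,
\begin{equation}\label{eq:tail}
\|W1_{|W|>L}\|_2\le Ce^{-L^2/5},
\end{equation}
and hence $\|Wf\|_2\le L\|f\|_2+CLe^{L-L^2/5}$.
\end{proof}

\begin{lemma}\label{lem:IJ}
We have $\liminf_{h\to0}I(h)>0$. If $J=J_\eta$ is steady, then $I(h)\sim J(h)$
as $h\to0$.
\end{lemma}

\begin{proof}
Formula (\ref{eq:hermite}) for $\eta_h$ gives $J_{\eta_h}(\delta)\le I(h)$. By
the triangle inequality,
\[
\sqrt{J(\delta)}\le\sqrt{I(h)}+4H(\eta,\eta_h)/\delta .
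\]
Now use (\ref{eq:bias}). The choice $\delta=1$ proves the first claim. If $J$ is
steady, the choice $\delta=h\,\omega(h)$ gives $I(h)\ge(1-o(1))J(h)$.

For the reverse inequality, let $\bar h\to0$. In Lemma~\ref{lem:gauss} take
$\sin\theta=\bar h/\omega(\bar h)$, and choose $h$ to produce the given
$\bar h$. Then $h\sim\bar h$. Let $L=\log(1/h)$, so that $\lambda L\to0$, and
define
\[
f=(\rho\cos\theta/\bar h)\,\E([W]_L|U,Y),\qquad G=e\T Z\,f(U,Y).
\]
Then $|f|\le L/h$, and $\|f-l_{\bar h}\|_2\to0$ by (\ref{eq:post}) and
(\ref{eq:tail}). Use subscripts $\beta$ and $b$ for means and $L^2$ norms under
the two values of the index, with the function $G$ held fixed. By
(\ref{eq:slope}),
\[
\E_\beta G=(1+o(1))\tan\theta\,I(\bar h),\qquad
\|G\|_\beta\le(1+o(1))I(\bar h)^{1/2}.
\]
Put $\delta=\|\beta-b\|\sim\tan\theta$ and
$H=H(P_{\eta,\beta},P_{\eta,b})=\delta\sqrt{J(\delta)}/2$. Under the index $b$,
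the vector $Z$ is independent of $(U,Y)$. Thus $\E_bG=0$ and
\[
\|G\|_b=\|f\|_b\le\|f\|_\beta+LH/h=I(\bar h)^{1/2}+o(1).
\]
The Cauchy--Schwarz inequality gives
$\E_\beta G-\E_bG\le H(\|G\|_\beta+\|G\|_b)$. Hence
$I(\bar h)\le(1+o(1))J(\delta)$, and $J(\delta)\sim J(\bar h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on the first $m$ observations. By (\ref{eq:cond}), it is enough to
treat arbitrary nonrandom sequences $(b,\hat\eta)$ with
$\sin\angle(b,\beta)\le Cm^{-1/2}$ and $H(\hat\eta,\eta^b)\le Cr_n$. Replacing
$\beta$ by $-\beta$ and $\eta(y|t)$ by $\eta(y|{-t})$ changes neither the law of
the data nor $I$ and $J_\eta$. We may thus assume that $b\T\beta>0$ and use the
notation of Lemma~\ref{lem:gauss}. Since $r_n\ge n^{-1/2}$,
\[
\tan\theta=O(\sqrt{L/n}),\qquad \lambda\le\tan\theta/h=O(L^{-3/2}),\qquad
\bar h\sim h .
\]
Put $I=I(\bar h)$, which is bounded away from zero by Lemma~\ref{lem:IJ}.

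We first bound the error of $\hat l$. Let $V=(b\T X-\rho U)/h$. The density of
$(U,V,Y)$ is
\[
a(u,v,y)=\phi(u)\phi(v)\eta^b(y|\rho u+hv).
\]
Let $\hat a$ be the same expression with $\hat\eta$ in place of $\eta^b$. Then
$H(a,\hat a)=H(\eta^b,\hat\eta)$. Write $z=(u,y)$, and take
$\hat a(v|z)=\phi(v)$ where $\hat a(z)=0$. We have
\begin{align*}
\sqrt{a(z)}\{\sqrt{a(v|z)}-\sqrt{\hat a(v|z)}\}
&=\{\sqrt{a(z,v)}-\sqrt{\hat a(z,v)}\}\\
&\quad+\{\sqrt{\hat a(z)}-\sqrt{a(z)}\}\sqrt{\hat a(v|z)} .
\end{align*}
Each term on the right has $L^2$ norm at most $H(a,\hat a)$. So the Hellinger
distance between the two conditional laws of $V$ has root mean square at most
$2H(a,\hat a)$. The two conditional means of $[V]_L$ differ by at most $2L$
times this distance. Since $(\eta^b)_h=\eta_{\bar h}$, formula (\ref{eq:score})
gives $l_{\bar h}=(\rho/h)\E(V|U,Y)$. Together with (\ref{eq:lhat}) and
(\ref{eq:tail}), this yields
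\begin{equation}\label{eq:stable}
\|\hat l-l_{\bar h}\|_2\le h^{-1}\{4LH(\eta^b,\hat\eta)+Ce^{-L^2/5}\}=O(1/L).
\end{equation}

It follows that $\E S_n\sim nI$. As $|\hat l|\le L/h\le\sqrt n/L$, the standard
deviation of $S_n$ is $O(n\sqrt I/L)$. Therefore $S_n/(nI)\to1$ in probability.

Since $b+e\tan\theta=\beta/\cos\theta$, the vector (\ref{eq:onestep}) equals
\[
\frac\beta{\cos\theta}+\frac1{S_n}\sum_{i>m}Z_i^\circ\hat l_i+\frac\Delta{S_n}e,
\qquad
\Delta=\sum_{i>m}(\lambda W_i\hat l_i-\tan\theta\,\hat l_i^2).
\]
By (\ref{eq:slope}) and (\ref{eq:stable}),
\begin{align*}
|\E\Delta|&\le n\tan\theta\,\|\hat l\|_2\,\|\hat l-l_{\bar h}\|_2
=O(\sqrt{nI/L}),\\
{\rm var}(\Delta)^{1/2}&\le\sqrt n\,\{\lambda\|W\hat l\|_2
+\tan\theta\,(L/h)\|\hat l\|_2\}=O(\sqrt{nI/L}).
\end{align*}
Thus $\Delta=o_p(S_n^{1/2})$. Given all the $(U_i,W_i,Y_i)$, and on the event
$S_n>0$, the vector $S_n^{-1/2}\sum Z_i^\circ\hat l_i$ has exactly the law
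$N(0,Q_b-\lambda^2ee\T)$, which converges to $N(0,Q_\beta)$. Normalizing to unit
length and using $\cos\theta\to1$ proves the first claim. If $J_\eta$ is steady,
then $I\sim J_\eta(\bar h)\sim J_\eta(r_n)$ by Lemma~\ref{lem:IJ}, because
$\log\bar h/\log r_n\to1$.
\end{proof}

\begin{proof}[Construction of $b$]
We use a real-exponential form of the Fourier method of Zhu and Zeng (2006). Let
$F(y|t)$ be the conditional distribution function and let
$G_y=F(y|\cdot)*\phi$. A shift of the normal mean gives
$\E\{1_{Y\le y}e^{z\T X-\|z\|^2/2}\}=G_y(\beta\T z)$. Differentiating in $z$,
\[
v(z,y):=\E\{1_{Y\le y}(X-z)e^{z\T X-\|z\|^2/2}\}=G_y'(\beta\T z)\,\beta .
\]
Hence $\int\!\int_{\|z\|\le1}vv\T\,dz\,\phi(y)\,dy=c\,\beta\beta\T$ with
$c\ge0$. Suppose that $c=0$. Then for almost every $y$ the analytic function
$G_y$ is constant, so $F(y|\cdot)$ is almost everywhere constant. This would
make $Y$ independent of $X$, so $c>0$.

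Replace $v$ by its sample mean over the first $\lfloor m/2\rfloor$ observations.
The integrated mean squared error is $O(1/m)$, so the matrix is estimated with
error $O_p(m^{-1/2})$. A leading unit eigenvector $b$ of the estimated matrix
satisfies the first part of (\ref{eq:cond}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:entropy}]
We use the following result on selection by robust tests (Birg\'e, 2006). Given
a finite set $\mathcal S$ of densities and $k$ independent observations from an
arbitrary density $f$, there is an estimate $\hat f\in\mathcal S$ with
\[
\E H^2(f,\hat f)\le C\Big\{\min_{f'\in\mathcal S}H^2(f,f')
+\frac{1+\log|\mathcal S|}k\Big\},
\]
where $C$ is universal.

For each fixed $0<a<1/(2+d)$, the choice $r_n=n^{-a}$ eventually satisfies
\[
1+\log\{2\mathcal N(r_n)\}\le nr_n^2/\log n,\qquad r_n\ge n^{-1/2}\omega(1/n).
\]
Letting $a$ increase slowly with $n$, we obtain $r_n=n^{-1/(2+d)+o(1)}$ with
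both properties. Let $\mathcal S$ consist of the densities $\phi(t)\eta'(y|\pm t)$,
where $\eta'$ runs over a smallest $r_n$-net of $\F$. Construct $b$ as above,
and select from $\mathcal S$ using the pairs $(b\T X_i,Y_i)$ with
$\lfloor m/2\rfloor<i\le m$. There are at least $n/\log n$ such pairs, and given
$b$ they are independent with density $\phi\eta^b$.

By (\ref{eq:bias}), $\eta^b$ is within $\sin\theta\sqrt{J_\eta(\sin\theta)}$ of
$\eta$ or of its reflection, where $\theta=\angle(b,\beta)$. For steady $J_\eta$
this distance is $O_p(n^{-1/2}\log^Cn)=o_p(r_n)$. Thus (\ref{eq:cond}) holds.
Theorem~\ref{thm:upper} applies, and $J_\eta(r_n)\sim J_\eta(n^{-1/(2+d)})$.
\end{proof}

The lower bounds rest on a form of the van Trees inequality for truncated loss.

\begin{lemma}\label{lem:vt}
Let $\Pi$ be a prior on $\F$ that does not depend on $n$, and let
$N_n\to\infty$. Suppose that $\int P_{\eta,\beta}^n\,d\Pi$ is within $o(1)$ in
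total variation, uniformly in $\beta$, of a law with density $f_{n,\beta}$.
Suppose also that $f_{n,\beta}$ is Lipschitz in $\beta$ for almost every sample,
and that
\[
\sup_\beta\int\|\nabla\log f_{n,\beta}\|^2f_{n,\beta}\le(1+o(1))(p-1)N_n .
\]
Then every estimate has $R_{\eta,\beta}(\hat\beta,N)\ge1$ for some $\eta\in\F$
and some $\beta$. The same is true if $n$ in (\ref{eq:risk}) is restricted to a
given subsequence.
\end{lemma}

\begin{proof}
Draw $\beta$ uniformly from the sphere and the sample from $f_{n,\beta}$. Regard
any randomization as part of the sample. Put $c=\hat\beta_n\T\beta$,
$x=N_n(1-c^2)$ and $B_n=\E\min(x,\tau)$. Let $\chi$ be a smooth function with
values in $[0,1]$, equal to one on $[0,1/2]$ and to zero on $[1,\infty)$. For a
fixed sample, consider the vector field $V(\beta)=\chi(x/\tau)\,c\nabla c$.

On the sphere, $\|\nabla c\|^2=1-c^2$ and ${\rm div}\,\nabla c=-(p-1)c$. Hence
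$\|V\|^2\le\min(x,\tau)/N_n$ and
\[
-{\rm div}\,V=\chi(x/\tau)(p-1-px/N_n)+2c^2(x/\tau)\chi'(x/\tau).
\]
This is bounded by a constant that does not depend on $n$ or $\tau$, and it is
at least $p-1-p\tau/N_n$ when $x\le\tau/2$. Also $\Pr(x>\tau/2)\le2B_n/\tau$.
Integration by parts in $\beta$ and the Cauchy--Schwarz inequality give
\begin{align*}
p-1-p\tau/N_n-CB_n/\tau
&\le\E(-{\rm div}\,V)=\E(V\T\nabla\log f_{n,\beta})\\
&\le\{(1+o(1))(p-1)B_n\}^{1/2}.
\end{align*}
Therefore $\liminf_nB_n\ge(p-1)(1-C/\tau)^2$ for $\tau>C$. The loss is bounded,
so the same inequality holds under $\int P_{\eta,\beta}^n\,d\Pi$.

Apply the reverse Fatou lemma in $n$, along the subsequence if one is given, and
then monotone convergence in $\tau$. This shows that the average of
$R_{\eta,\beta}$ over $(\eta,\beta)$ is at least one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Let $\delta=n^{-1/2}/\omega(n^{-1/2})$ and $c=1-\delta^2/2$, and set
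\[
u(t,y)=\int\eta\big(y\,|\,ct+\sqrt{1-c^2}\,v\big)^{1/2}\phi(v)\,dv .
\]
This operation multiplies the $k$th Hermite coefficient of $\sqrt\eta$ by $c^k$.
With norms taken in $L^2(\phi(t)\,dt\,dy)$, formula (\ref{eq:hermite}) gives
\[
4\|\partial_tu\|_2^2=4\sum_kkc^{2k}w_k\le J_\eta(\delta),\qquad
\|\sqrt\eta-u\|_2^2\le\sum_k(1-c^k)w_k=\frac{\delta^2J_\eta(\delta)}8 .
\]
The last quantity is $o(1/n)$.

Consider the law of $(X,Y)$ with density $u(\beta\T x,y)^2/\|u\|_2^2$ relative
to $N(0,I_p)\times dy$. Its squared Hellinger distance from $P_{\eta,\beta}$ is
$o(1/n)$, so the $n$-fold products are within $o(1)$ in total variation. The
density is smooth in $\beta$ for almost every $y$. Its score is
$2Q_\beta X\,\partial_tu/u$, which has mean zero and mean squared length at most
\[
(p-1)J_\eta(\delta)/\|u\|_2^2\sim(p-1)J_\eta(n^{-1/2}).
\]
Apply Lemma~\ref{lem:vt} with $\Pi$ the point mass at $\eta$.
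\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a binary response with probabilities $\frac12\pm\frac14\cos(2^jt)$,
where $j\ge1$. Let $J_j(\delta)$ be its information at resolution $\delta$. With
$T\sim N(0,1)$, its Fisher information is
\[
\iota_j=4^j\,\E\frac{\sin^2(2^jT)}{4-\cos^2(2^jT)}\asymp4^j .
\]
In (\ref{eq:hermite}) we have $1+\cdots+c^{k-1}\ge k-(1-c)k(k-1)/2$. The sum
$\sum_kk(k-1)w_k$ is the squared norm of the second derivative of the root
probabilities, which is $O(16^j)$. Since also $H^2\le2$,
\begin{equation}\label{eq:Jj}
\iota_j(1-C4^j\delta^2)\le J_j(\delta)\le\min(\iota_j,8/\delta^2).
\end{equation}

Put $a_j=\ell(2^{-j})-\ell(2^{1-j})$ and $\pi_j=a_j/\iota_j$. Then
$0\le a_j\le Cj^A$. Choose $j_0$ with $\sum_{j\ge j_0}\pi_j\le1$. All sums below
are over $j\ge j_0$. As $\ell$ is unbounded,
$\sum_{j\le k}a_j\sim\ell(2^{-k})$.

Given positive integers $M_j$, choose disjoint intervals in $[0,1]$, called
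cells, with $M_j$ cells of length $\pi_j/M_j$ at level $j$. Give each cell a
sign $\sigma$. On a cell of level $j$ define
\[
\eta(y|t)=1\pm\tfrac12\sigma\cos(2^jt),
\]
with $+$ on its left half and $-$ on its right half. Elsewhere on $[0,1]$ put
$\eta=1$. Let $\F$ consist of all choices of the signs, and let $\Pi$ make the
signs independent and symmetric.

The probability of a cell depends on neither $t$ nor the signs. Hence
$J_\eta=\sum_j\pi_jJ_j$ for every $\eta\in\F$. With $\omega=\omega(\delta)$,
inequality (\ref{eq:Jj}) gives
\[
(1-C\omega^{-2})\sum_{2^j\le1/(\omega\delta)}a_j\ \le\ J_\eta(\delta)\ \le
\sum_{2^j\le\omega/\delta}a_j+\frac C{\delta^2}\sum_{2^j>\omega/\delta}j^A4^{-j}.
\]
The last term tends to zero. So $J_\eta\sim\ell$ and $\F\subset\F_\ell$.

Suppose that $Y_1$ is the only response in its cell. Given $D$, the sign of that
cell then has probabilities $\eta(Y_1|T_1)/2$. The two values of
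$\partial_t\eta(Y_1|T_1)$ cancel, so $\E\{l_\eta(T_1,Y_1)|D\}=0$. The cells
containing the other responses are independent of $(\eta,T_1,Y_1)$, and a given
cell of level $j$ contains one of them with probability at most $n\pi_j/M_j$. By
Jensen's inequality,
\begin{equation}\label{eq:cells}
\E\big[\E\{l_\eta(T_1,Y_1)|D\}^2\big]\le\sum_ja_j\min(1,n\pi_j/M_j).
\end{equation}

(a) Take $M_j=\lceil2^{dj}\rceil$. Two members whose signs agree up to level $k$
have $H^2\le2\sum_{j>k}\pi_j\le Ck^A4^{-k}$, and there are $O(k2^{dk})$ such
signs. So the entropy exponent is at most $d$.

Let $\delta_n=n^{-1/(2+d)}$, and split the sum in (\ref{eq:cells}) at
$2^j=\omega(\delta_n)/\delta_n$. The lower part is at most
$(1+o(1))\ell(\delta_n)$. The upper part is at most
$Cn\sum j^{2A}2^{-(2+d)j}$ over the remaining $j$, which tends to zero. Thus
Lemmas~\ref{lem:mix} and~\ref{lem:vt} apply with $N_n=n\ell(\delta_n)$. Use a
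subsequence along which the ratio in (\ref{eq:eff}) tends to $e_d(\ell)$. The
risk is monotone in $N$, and multiplying $N$ by a constant multiplies the risk
by that constant. Hence $\eff(\F)\le e_d(\ell)$, and (\ref{eq:eff}) gives
equality.

(b) Choose integers $k_n\to\infty$ with $\sum_{j\le k_n}a_j\le c_n$. For each
$j$, only finitely many $n$ have $k_n<j$. Take $M_j\ge2^ja_jn$ for all such $n$.
Then (\ref{eq:cells}) is at most $c_n+1$, and Lemmas~\ref{lem:mix}
and~\ref{lem:vt} apply with $N_n=nc_n$. The choice $c_n=\ell(n^{-1/2})^{1/2}$
gives $\eff(\F_\ell)=0$.

Finally, for $d>0$ we have $e_d(\ell)=1$ if and only if
$\ell(\delta^{1+d/2})\sim\ell(\delta)$. By iteration and monotonicity this is
equivalent to $\ell(\delta^2)\sim\ell(\delta)$, as stated after the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
Let $T,T^*$ be independent standard normal variables, and put
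$G(g)=\E g'(T)^2>0$.

{\em The information.} On $(-1,1)$ we have $q(x)\asymp1-|x|$. As $u\to0$,
\begin{equation}\label{eq:edge}
\int_{|x|\le1-|u|}\frac{q'^2}q\sim\kappa\log\frac1{|u|},\qquad
\Psi(u):=H^2(q,q(\cdot-u))\sim\frac\kappa4u^2\log\frac1{|u|}.
\end{equation}
The first relation holds because $q'^2/q\sim|q'(\pm1)|/(1-|x|)$ at the
endpoints. For the second, fix a large $M$. On $|x|\le1-M|u|$ we have
$q(x-u)/q(x)=1+O(1/M)$, and the mean value theorem reduces the integral to the
first one. The remaining $x$ contribute $O(M^2u^2)$. Let $u\to0$ and then
$M\to\infty$. It also follows that $\Psi(u)\le Cu^2\log(e+1/|u|)$ for all $u$.

With $c=1-\delta^2/2$, let
$\Delta_\delta=\{g(cT+\sqrt{1-c^2}\,T^*)-g(T)\}/\delta$. Since $g$ is Lipschitz,
$\Delta_\delta\to g'(T)T^*$ almost surely and
$|\Delta_\delta|\le C(|T|+|T^*|)$. For $\delta\le1/2$ we have
$\Psi(\delta\Delta_\delta)\le C\delta^2\log(1/\delta)(1+\Delta_\delta^2)$.
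Dominated convergence gives
\[
J_\eta(\delta)=4\delta^{-2}\E\Psi(\delta\Delta_\delta)
\sim\kappa G(g)\log(1/\delta).
\]

{\em Attainment.} If two links differ by at most $u$ on $[-B,B]$, where
$B=2\sqrt{\log(1/u)}$, their densities satisfy $H^2\le Cu^2\log(1/u)$. The
entropy of $\mathcal G_s$ at radius $u$ in the uniform norm on $[-B,B]$ is
$O(Bu^{-1/s})$ (Kolmogorov and Tikhomirov, 1959). So $\F_s$ has entropy exponent
at most $1/s$. Corollary~\ref{cor:entropy} gives efficiency $2s/(2s+1)$ at every
member.

{\em The prior.} Fix a nonconstant $g_0$ that satisfies the conditions defining
$\mathcal G_s$ with $K/2$ in place of $K$. Let $\psi(x)=\{x(1-x)\}_+^{s+1}$, and
put
\[
g(t)=g_0(t)+\zeta\sum_{j\ge1}j^{-2}2^{-js}\sum_{k\in\mathbb Z}u_{jk}\psi(2^jt-k),
\]
where the $u_{jk}$ are independent and uniform on $[-1,1]$. The bumps within a
level do not overlap, so level $j$ has H\"older norm $O(\zeta j^{-2})$. For small
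$\zeta>0$, every such $g$ lies in $\mathcal G_s$ and satisfies
$|g'-g_0'|\le C\zeta$. Thus $G_-\le G(g)\le G_+$ for constants with
$G_+/G_-\to1$ as $\zeta\to0$. Lemma~\ref{lem:mix} applies, with
\[
l:=l_\eta(T_1,Y_1)=-g'(T_1)\,(q'/q)(\epsilon_1).
\]

Choose $j$ with $2^j\le n^{1/(2s+1)}<2^{j+1}$, and put
\[
a=\zeta j^{-2}2^{-js},\qquad k=\lfloor2^jT_1\rfloor,\qquad
\alpha=a\,\psi(2^jT_1-k).
\]
Split $l=l_{\rm in}+l_{\rm edge}$, where
$l_{\rm edge}=l\,1\{1-|\epsilon_1|<\alpha\}$. The fractional part of $2^jT_1$
has a density that is bounded uniformly in $j$, and $\log\psi$ is integrable on
$(0,1)$. By (\ref{eq:edge}),
\begin{equation}\label{eq:in}
\E l_{\rm in}^2\le(\kappa+o(1))\{G_+\log(1/a)+C\}
\sim\kappa G_+\frac s{2s+1}\log n .
\end{equation}

{\em The edge term.} Although $l_{\rm edge}$ is not square integrable, we show
that
\begin{equation}\label{eq:out}
\E\big[\E(l_{\rm edge}|D)^2\big]=O(1).
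\end{equation}
Let $\mathcal A$ be generated by $T_1$, the observations $(T_i,Y_i)_{i\ge2}$,
and all the coefficients except $u=u_{jk}$. By Jensen's inequality it is enough
to prove (\ref{eq:out}) with $(\mathcal A,Y_1)$ in place of $D$. Let $\mu$ be
the conditional density of $u$ given $\mathcal A$, and let $g_*$ be the link
with $u$ set to zero. Then $Y_1=g_*(T_1)+\alpha u+\epsilon_1$. Writing
$x=y-g_*(T_1)-\alpha u$, and using that $g'$ and $q'$ are bounded, we obtain
\[
\E\big[\E(l_{\rm edge}|\mathcal A,Y_1)^2\,\big|\,\mathcal A\big]\le
C\int\frac{\big\{\int1\{0<1-|x|<\alpha\}\,\mu(u)\,du\big\}^2}
{\int q(x)\,\mu(u)\,du}\,dy ,
\]
with $0/0=0$. For large $n$ the two endpoints of the support of $q$ contribute
on disjoint ranges of $y$. We treat the left one; the right one is handled by
reflection. Substitute $y=g_*(T_1)-1+\alpha v$, so that $1+x=\alpha(v-u)$. Since
$q(x)\asymp1+x$ there, $\alpha$ cancels, and the contribution is at most
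\[
C\int_{-1}^2\frac{F(v)^2}{\int_0^1z\,\mu(v-z)\,dz}\,dv,\qquad
F(v)=\int_0^1\mu(v-z)\,dz .
\]

Let $\mu^*(v)=\sup_{r>0}r^{-1}\int_0^r\mu(v-z)\,dz$. At most half of the mass
$F(v)$ comes from $z\le F(v)/\{2\mu^*(v)\}$. The denominator is therefore at
least $F(v)^2/\{4\mu^*(v)\}$, and the contribution is at most
$C\int_{-1}^2\mu^*$. The $L\log L$ maximal inequality of Hardy and Littlewood
(1930) gives the first step in
\[
\int_{-1}^2\mu^*\le C\Big(1+\int\mu\log^+\mu\Big)
\le C\Big(1+\int_{-1}^1\mu\log(2\mu)\Big).
\]

Given $T_1$ and the other coefficients, the mean of the last integral is the
mutual information between $u$ and $(T_i,Y_i)_{i\ge2}$. This is at most $n$
times the largest Kullback--Leibler divergence of the law of one observation
from any reference law that does not depend on $u$. For the reference law take
the link $g_*$, with error density
\[
\tilde q\ \propto\ q+a1_{[-1-a,1+a]}
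\]
when $\lfloor2^jT\rfloor=k$, and with error density $q$ otherwise. For
$|z|\le a$, both $q(\cdot-z)$ and $\tilde q$ vanish outside $[-1-a,1+a]$, and
they differ by at most $Ca$. Their Kullback--Leibler divergence is at most their
$\chi^2$ divergence, which is at most
\[
Ca^2\int_{-1-a}^{1+a}\frac{dx}{q(x)+a}\le Ca^2\log(1/a).
\]
The mutual information is thus at most $Cn2^{-j}a^2\log(1/a)=O(1)$, uniformly in
the conditioning variables. This proves (\ref{eq:out}).

{\em Conclusion.} By (\ref{eq:in}), (\ref{eq:out}) and the triangle inequality
in $L^2$, Lemmas~\ref{lem:mix} and~\ref{lem:vt} apply with
\[
N_n=\kappa G_+\frac s{2s+1}\,n\log n .
\]
Every link generated by the prior has
$nJ_\eta(n^{-1/2})\ge(\frac12+o(1))\kappa G_-\,n\log n$. Hence
\[
\eff(\F_s)\le\frac{G_+}{G_-}\cdot\frac{2s}{2s+1}.
\]
Letting $\zeta\to0$ completes the proof.
\end{proof}

\heading{References}
\small
\begin{description}

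\item[] Bickel, P. J. (1982) On adaptive estimation. Ann. Statist., 10,
647--671.

\item[] Birg\'e, L. (2006) Model selection via testing: an alternative to
(penalized) maximum likelihood estimators. Ann. Inst. H. Poincar\'e Probab.
Statist., 42, 273--325.

\item[] Compton, S. and Schramm, T. (2026) Algorithms for adaptive and
heteroskedastic linear regression at the computational threshold.
arXiv:2608.18402.

\item[] Compton, S. and Valiant, G. (2025) Attainability of two-point testing
rates for finite-sample location estimation. arXiv:2502.05730.

\item[] Delecroix, M., H\"ardle, W. and Hristache, M. (2003) Efficient
estimation in conditional single-index regression. J. Multivariate Anal., 86,
213--226.

\item[] Gill, R. D. and Levit, B. Y. (1995) Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. Bernoulli, 1, 59--79.

\item[] Gupta, S., Lee, J. C. H. and Price, E. (2023) Finite-sample symmetric
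mean estimation with Fisher information rate. Proc. 36th Conference on Learning
Theory.

\item[] Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022) Finite-sample
maximum likelihood estimation of location. Advances in Neural Information
Processing Systems, 35.

\item[] Hardy, G. H. and Littlewood, J. E. (1930) A maximal theorem with
function-theoretic applications. Acta Math., 54, 81--116.

\item[] Ibragimov, I. A. and Has'minskii, R. Z. (1981) Statistical Estimation:
Asymptotic Theory. Springer.

\item[] Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024) Choosing the $p$ in $L_p$
loss: adaptive rates for symmetric mean estimation. Proc. 37th Conference on
Learning Theory.

\item[] Kolmogorov, A. N. and Tikhomirov, V. M. (1959) $\varepsilon$-entropy and
$\varepsilon$-capacity of sets in function spaces. Uspekhi Mat. Nauk, 14(2),
3--86.

\item[] Li, K. C. and Duan, N. (1989) Regression analysis under link violation.
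Ann. Statist., 17, 1009--1052.

\item[] Ma, Y. and Zhu, L. (2013) Efficient estimation in sufficient dimension
reduction. Ann. Statist., 41, 250--268.

\item[] Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non
and semiparametric models. Ann. Statist., 18, 925--938.

\item[] Shao, Y., Cook, R. D. and Weisberg, S. (2010) The linearity condition
and adaptive estimation in single-index regressions. arXiv:1001.4802.

\item[] Stone, C. J. (1975) Adaptive maximum likelihood estimators of a location
parameter. Ann. Statist., 3, 267--284.

\item[] Woodroofe, M. (1972) Maximum likelihood estimation of a translation
parameter of a truncated distribution. Ann. Math. Statist., 43, 113--122.

\item[] Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026) Finite-smoothing
efficiency and inference in single-index models. arXiv:2611.22384.

\item[] Zhu, Y. and Zeng, P. (2006) Fourier methods for estimating the central
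subspace and the central mean subspace in regression. J. Amer. Statist. Assoc.,
101, 1638--1651.

\end{description}

\end{document}
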